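# INSTANCE-OPTIMAL VALUE ITERATION FOR MISSPECIFIED MDPS: ERROR ANALYSIS UNIFORM IN THE DISCOUNT FACTOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study value iteration for a finite Markov decision process (MDP) whose transition matrix and cost parameter are learned by stochastic gradient steps while the iteration runs. For strongly convex learning problems, Jiang and Shanbhag (2015) bounded the error after $k$ iterations by $\mathcal O(k^{-1/2+\alpha})$, with a constant that diverges as the discount factor $\gamma$ tends to one. Keeping their hypotheses and their budget of one Bellman update per observation, we obtain the following: (1) Once the discount factor is capped and the iterate is rescaled, the error is governed by the modulus of continuity of the optimal value at the true MDP. This holds for every $k\ge1$ and $\gamma\in(0,1]$, with constants independent of $\gamma$ and of the numbers of states and actions; (2) At every MDP, this guarantee matches a local lower bound for all estimators, up to constant factors in the error and in the number of observations; and (3) For fixed $\gamma<1$, we determine the exact asymptotic local minimax constant and show that both the original scheme and the new one attain it.

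## 1 INTRODUCTION

A Markov decision process describes a system that moves randomly among states under the influence of a decision maker. Let $\mathscr S$ be a set of $n\ge2$ states, $\mathscr A$ a finite set of actions, and $\mathscr P$ the set of transition matrices $P=(P(s'|s,a))$. The true MDP has transition matrix $P^*$ and costs $C^*(s,a)=C(s,a;\psi^*)$. We keep the maximization convention of Jiang and Shanbhag (2015); a change of sign covers minimization. For $\beta\in[0,1]$, let

$$\mathscr M_{\beta,P}\,v(s)\triangleq\max_{a\in\mathscr A}\Big\{C^*(s,a)+\beta\sum_{s'}P(s'|s,a)v(s')\Big\}.$$

When $\beta<1$, denote its fixed point by $v_\beta(P)$. For a discount factor $\gamma\in(0,1)$, the normalized optimal value is $u(P)\triangleq(1-\gamma)v_\gamma(P)$. For $\gamma=1$, it is the optimal long-run average $u(P)\triangleq\lim_{\beta\uparrow1}(1-\beta)v_\beta(P)$, which exists by Blackwell (1962). We write $u^*=u(P^*)$ and, when $\gamma<1$, $v^*=v_\gamma(P^*)$.

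The MDP is *misspecified* in that $P^*$ and $\psi^*$ are known only as solutions of the learning problems

$$\min_{P\in\mathscr P}\ g(P)\triangleq\mathbb E[g(P;\eta)],\qquad\qquad\min_{\psi\in\Psi}\ R(\psi)\triangleq\mathbb E[R(\psi;\xi)].$$

Value iteration with converging estimates goes back to Federgruen and Schweitzer (1981) and Hernández-Lerma and Marcus (1985). Jiang and Shanbhag (2015, Proposition 1) coupled it with stochastic gradient steps. They proved almost sure convergence and an expected error of $\mathcal O(k^{-1/2+\alpha})$ for $0<\alpha<1/2$. Summing their recursion more carefully removes $\alpha$, so we regard the rate $\mathcal O(k^{-1/2})$ as known (see also Jiang 2015).

More is known when every state-action pair can be sampled directly. For that model, Zurek and Chen (2025b, 2026) give optimal worst-case bounds for methods that solve an estimated MDP to high accuracy. Khamaru, Xia, Wainwright, and Jordan (2021) match instance-dependent upper and lower bounds up to logarithms, given at least of order $(1-\gamma)^{-2}$ samples per pair and a gap or Lipschitz condition on the optimal policies.

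For general learning problems, three issues remain:

(i) *Long horizons:* The known bound on the normalized error contains the terms $\gamma^k$ and $\|v^*\|_\infty/\sqrt k$. It is typically uninformative until $k$ is of order $(1-\gamma)^{-2}$, and it excludes $\gamma=1$.

(ii) *Dependence on the instance:* The bound does not distinguish MDPs whose value is sensitive to the transition matrix from those whose value is not.

(iii) *Absence of lower bounds:* It does not reveal what is lost by making only one Bellman update per observation.

**A backward error analysis.** Let $\|\cdot\|$ denote the Euclidean (Frobenius) norm, and define the modulus of continuity

$$\omega(t)\triangleq\sup\{\|u(P)-u^*\|_\infty:\ P\in\mathscr P,\ \|P-P^*\|\le t\}.$$

Such moduli are standard benchmarks in local minimax theory (Donoho and Liu 1991; Cai and Low 2015; Zhu, Chatterjee, Duchi, and Lafferty 2016). We show that, apart from the cost error and a negligible remainder, each coordinate of the rescaled iterate lies between the *exact* values of two MDPs close to the current estimate. Their distance from that estimate is of order $k^{-2/3}\ln^2k$, whatever $\gamma$ is, while the learning error is of order $k^{-1/2}$. Thus value iteration can be slow only at MDPs whose value the data cannot yet determine.

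Several ingredients are classical. Discount factors increasing to one were used by Hordijk and Tijms (1975). The correspondence between discounting and restarting appears in Ross (1968) and underlies the anchoring of Zurek and Chen (2025a). Vial and Subramanian (2019) identify restarts as extremal perturbations of reversible chains. Robust dynamic programming compares time-varying matrices with fixed ones, provided the uncertainty set is a product over states (Iyengar 2005; Nilim and El Ghaoui 2005).

A Euclidean ball is not such a product, and enclosing it in one inflates its radius by $\sqrt n$. We avoid this loss by showing that the state-wise product of the recent *estimates* has a much smaller radius than the learning error.

The paper is organized as follows:

(i) **Misspecified value iteration:** Section 2 presents the scheme and our main result, Proposition 1.

(ii) **Explicit rates:** Section 3 gives almost sure convergence and mean-squared error bounds for all $\gamma\in(0,1]$.

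(iii) **Lower bounds:** Section 4 establishes optimality at each MDP, in the worst case, and in the asymptotic constant.

## 2 MISSPECIFIED VALUE ITERATION

The following assumption is in force throughout.

**Assumption 1** The set $\Psi$ is a closed convex subset of a Euclidean space. The pairs $(\eta_k,\xi_k)$ are i.i.d. copies of $(\eta,\xi)$, with arbitrary dependence within a pair. The functions $g$ and $R$ are strongly convex with constants $\mu_g$ and $\mu_R$. The sampled (sub)gradients are unbiased and satisfy $\mathbb E\|\nabla g(P;\eta)\|^2\le M_g^2$ on $\mathscr P$ and $\mathbb E\|\nabla R(\psi;\xi)\|^2\le M_R^2$ on $\Psi$. Each $C(s,a;\cdot)$ is $L_C$-Lipschitz.

The moment bounds are implicit in Jiang and Shanbhag (2015), being hypotheses of the rate estimate that they invoke.

> **Algorithm I: Normalized misspecified value iteration.**
> Choose $P_0\in\mathscr P$, $\psi_0\in\Psi$, $\theta_1>1/(2\mu_g)$ and $\theta_2>1/(2\mu_R)$. Set $v^0=0$, $N_0=0$ and $k=1$.
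>
> **Step 1:** Compute
> $$P_k:=\Pi_{\mathscr P}\big(P_{k-1}-\tfrac{\theta_1}{k}\nabla g(P_{k-1};\eta_k)\big),\tag{Learning-$P$}$$
> $$\psi_k:=\Pi_\Psi\big(\psi_{k-1}-\tfrac{\theta_2}{k}\nabla R(\psi_{k-1};\xi_k)\big),\tag{Learning-$\psi$}$$
> $$v^k(s):=\max_a\Big\{C(s,a;\psi_k)+\gamma_k\sum_{s'}P_k(s'|s,a)v^{k-1}(s')\Big\}.\tag{Computation}$$
>
> **Step 2:** Set $N_k:=1+\gamma_kN_{k-1}$ and report $u^k:=v^k/N_k$. Increase $k$ by one and return to Step 1.

We consider two rules for $\gamma_k$:

$$\text{plain: }\ \gamma_k=\gamma,\qquad\qquad\text{capped: }\ \gamma_k=\min\{\gamma,\,1-k^{-2/3}\}.$$

Under the plain rule, $v^k$ is the iterate of Jiang and Shanbhag up to indexing. A nonzero $v^0$ would change it by at most $\gamma^k\|v^0\|_\infty$.

We use the notation

$$D_g=\frac{M_g}{\mu_g},\quad D_R=\frac{M_R}{\mu_R},\quad K_g=\frac{\mu_g\theta_1}{\sqrt{2\mu_g\theta_1-1}},\quad K_R=\frac{\mu_R\theta_2}{\sqrt{2\mu_R\theta_2-1}},\quad\lambda_k=\ln(3k).$$

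We also write $\|X\|_{L^2}=(\mathbb EX^2)^{1/2}$, $\operatorname{sp}(h)=\max h-\min h$ and $d^*=\max_{\psi\in\Psi}\|\psi-\psi^*\|$. A scalar added to a vector is added to every coordinate.

The letter $c$ denotes a constant that may change between occurrences and **depends only on $\mu_g\theta_1$ and $\mu_R\theta_2$**. For $\theta_1=1/\mu_g$ and $\theta_2=1/\mu_R$, it is absolute and $K_g=K_R=1$.

The first lemma collects standard facts (cf. Nemirovski, Juditsky, Lan, and Shapiro 2009; Rakhlin, Shamir, and Sridharan 2012).

**Lemma 1 (Learning errors)** The following hold, as do their analogues for $\psi$.

(i) $\|P-P^*\|\le D_g$ for all $P\in\mathscr P$.

(ii) $\mathbb E\|P_k-P^*\|^2\le K_g^2D_g^2/k$ for $k\ge\lfloor2\mu_g\theta_1\rfloor$. Hence $\mathbb E\|P_k-P^*\|^2\le cD_g^2/k$ for all $k\ge1$.

(iii) $P_k\to P^*$ a.s.

*Proof.* Strong convexity gives $\langle\nabla g(P),P-P^*\rangle\ge\mu_g\|P-P^*\|^2$. Since $\|\nabla g(P)\|\le M_g$, (i) follows.

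Let $\tau=\mu_g\theta_1$ and $x_k=\|P_k-P^*\|^2$. By nonexpansiveness of the projection,

$$\mathbb E[x_k\mid\text{past}]\le(1-2\tau/k)\,x_{k-1}+\tau^2D_g^2/k^2 .$$

At $k=\lfloor2\tau\rfloor$ the first term is nonpositive and $k>2\tau-1$, so (ii) holds. For larger $k$ it follows by induction from

$$\frac{k-2\tau}{k(k-1)}+\frac{2\tau-1}{k^2}\le\frac1k .$$

Finally, $x_k+\sum_{j>k}\tau^2D_g^2/j^2$ is a nonnegative supermartingale whose mean tends to zero. This proves (iii). ∎

Since $\operatorname{diam}\mathscr P=\sqrt{2n|\mathscr A|}$, part (i) implies $D_g\ge\frac12\operatorname{diam}\mathscr P\ge1$.

Let $P[x]$ be the block of rows of $P$ that belong to state $x$. For $0\le m<k$, define

$$O_{m,k}\triangleq\Big(\sum_{x\in\mathscr S}\ \max_{m<j\le k}\|P_j[x]-P_k[x]\|^2\Big)^{1/2}.$$

Each state chooses its own maximizing time here, yet the next bound contains no factor of $n$.

**Lemma 2 (State-wise oscillation)** If $k/2\le m<k$, then $\|O_{m,k}\|_{L^2}\le cD_g\lambda_k^{3/2}\sqrt{k-m}\,/k$.

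*Proof.* Let $\alpha_l=\theta_1/l$ and $f_l=\mathbb E[g(P_l)-g(P^*)]\ge0$. For $i<j$ and $Y\in\{P^*,P_i\}$, convexity and nonexpansiveness give

$$\mathbb E\|P_j-Y\|^2\le\mathbb E\|P_i-Y\|^2+\sum_{l=i+1}^j\Big(2\alpha_l\,\mathbb E[g(Y)-g(P_{l-1})]+\alpha_l^2M_g^2\Big).\tag{1}$$

We first bound $f_l$ by the argument of Shamir and Zhang (2013). Fix $j\ge2$ and put

$$A_i=\sum_{l=i+1}^j\alpha_l\ \ge\ \frac{\theta_1(j-i)}j,\qquad F_i=\frac1{A_i}\sum_{l=i+1}^j\alpha_lf_{l-1}.$$

Taking $Y=P^*$ in (1) and using Lemma 1 yields $\theta_1F_{\lfloor j/2\rfloor}\le cD_g^2/j$. Taking $Y=P_i$ yields $F_i\le f_i+\alpha_{i+1}M_g^2/2$. Since $A_{i+1}F_{i+1}=A_iF_i-\alpha_{i+1}f_i$, it follows that

$$F_{i+1}\le F_i+\frac{\alpha_{i+1}^2M_g^2}{2A_{i+1}}\le F_i+\frac{cD_g^2}{\theta_1\,j\,(j-i-1)},\qquad\lfloor j/2\rfloor\le i\le j-2 .$$

Summing, we find $\theta_1f_{j-1}=\theta_1F_{j-1}\le cD_g^2\lambda_j/j$. We now apply (1) with $Y=P_i$ and bound $\mathbb E[g(P_i)-g(P_{l-1})]$ by $f_i$. This gives

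$$\mathbb E\|P_j-P_i\|^2\le cD_g^2\lambda_k\,(j-i)/k^2,\qquad m\le i<j\le k.\tag{2}$$

We finish by Rademacher–Menshov chaining. Call an interval $[k-(i+1)2^l,\,k-i2^l]\subseteq[m,k]$, with integers $i,l\ge0$, *dyadic of level $l$*. There are at most $c\lambda_k$ levels, and the lengths at each level add up to at most $k-m$. By the binary expansion of $k-j$, each $[j,k]\subseteq[m,k]$ is a concatenation of dyadic intervals of distinct levels. The Cauchy–Schwarz inequality therefore gives

$$\max_{m<j\le k}\|P_j[x]-P_k[x]\|^2\le c\lambda_k\sum_{[i,i']\text{ dyadic}}\|P_{i'}[x]-P_i[x]\|^2 .$$

Summing over $x$ and using (2), we obtain $\mathbb E\,O_{m,k}^2\le cD_g^2\lambda_k^3(k-m)/k^2$. ∎

Next, we record the bounds of MacQueen (1966) and Odoni (1969) in a form that covers all $\gamma$.

**Lemma 3 (Residual bounds)** Let $P\in\mathscr P$, $h\in\mathbb R^n$ and $r=\mathscr M_{\gamma,P}h-h$. Then $\min r\le u(P)(s)-(1-\gamma)h(s)\le\max r$ for all $s$.

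*Proof.* For $\gamma<1$, the vector $y=h+\max r/(1-\gamma)$ satisfies $\mathscr M_{\gamma,P}y\le y$, so $v_\gamma(P)\le y$. The lower bound is symmetric. For $\gamma=1$, keep $h$ fixed and let the discount factor increase to one. ∎

Let $E_s\in\mathscr P$ send every state-action pair to $s$. Let $b_+$ and $b_-$ be the largest and smallest values of $b(x)=\max_aC^*(x,a)$, and let $\sigma=b_+-b_-$. Let $d(P)$ be the largest total variation distance between corresponding rows of $P$ and $P^*$, so that

$$d(P)\le\min\{1,\tfrac12\sqrt n\,\|P-P^*\|\},\qquad\|(P-P^*)h\|_\infty\le d(P)\operatorname{sp}(h).\tag{3}$$

The sensitivity of $u$ is described by the span of the value at a shortened horizon:

$$\Lambda(\varepsilon)\triangleq\gamma\varepsilon\operatorname{sp}\big(v_{\gamma(1-\varepsilon)}(P^*)\big),\qquad0<\varepsilon\le1.$$

**Lemma 4 (Size of the modulus)** For $0<\varepsilon\le1$,

$$\tfrac12\Lambda(\varepsilon)\le\sup_{d(P)\le\varepsilon}\|u(P)-u^*\|_\infty\le2\Lambda(\varepsilon),\qquad\qquad\omega(\varepsilon D_g)\ge\tfrac12\Lambda(\varepsilon)\ge\tfrac14\gamma\varepsilon\sigma.$$

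*Proof.* Put $\beta=\gamma(1-\varepsilon)$, $h=v_\beta(P^*)$ and $P^x=(1-\varepsilon)P^*+\varepsilon E_x$. Then $d(P^x)\le\varepsilon$, and $\|P^x-P^*\|\le\varepsilon D_g$ by Lemma 1(i). Since $\mathscr M_{\gamma,P^x}h=h+\gamma\varepsilon h(x)$, Lemma 3 gives

$$u(P^x)=(1-\gamma)h+\gamma\varepsilon h(x).$$

A maximizer and a minimizer $x$ of $h$ give values that differ by $\Lambda(\varepsilon)$. One of them is therefore at distance at least $\Lambda(\varepsilon)/2$ from $u^*$. Moreover, $b+\beta\min h\le h\le b+\beta\max h$ implies $\sigma\le2\operatorname{sp}(h)$.

For the upper bound, note that

$$\gamma\varepsilon\min h\le\mathscr M_{\gamma,P^*}h-h\le\gamma\varepsilon\max h.\tag{4}$$

This interval has length $\Lambda(\varepsilon)$. By (3), replacing $P^*$ with $P$ changes the residual by at most $\Lambda(\varepsilon)$. Applying Lemma 3 to both matrices completes the proof. ∎

We now separate the two sources of misspecification. Let $\bar v^0=0$ and $\bar v^j=\mathscr M_{\gamma_j,P_j}\bar v^{j-1}$ be the iterates computed with the true costs. For fixed $k$, let $w_j=\prod_{i=j+1}^k\gamma_i$. These weights are nondecreasing in $j$, and $N_k=\sum_{j=1}^kw_j$. Unrolling the inequality

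$$\|v^j-\bar v^j\|_\infty\le L_C\|\psi_j-\psi^*\|+\gamma_j\|v^{j-1}-\bar v^{j-1}\|_\infty$$

gives

$$\|u^k-\bar v^k/N_k\|_\infty\le L_C\,\rho_k',\qquad\rho_k'\triangleq\frac1{N_k}\sum_{j=1}^kw_j\|\psi_j-\psi^*\|\le d^*.\tag{5}$$

The following deterministic lemma is the central step.

**Lemma 5 (Backward error)** Suppose $\gamma_1\le\dots\le\gamma_k\le\gamma$ and $\gamma_k<1$. For $0\le m<k$, put $q=w_m$ and $\nu=1-\gamma_{m+1}/\gamma$. For every state $s$ there are $Q^-,Q^+\in\mathscr P$ with $\|Q^\pm-P_k\|\le O_{m,k}+2\nu D_g$ and

$$u(Q^-)(s)-2q\sigma\ \le\ \bar v^k(s)/N_k\ \le\ u(Q^+)(s)+2q\sigma .$$

*Proof.* *Construction of $Q^+$.* For $\zeta\in\mathbb R$, consider the map

$$h\mapsto\max_{m<j\le k}\mathscr M_{\gamma_j,P_j}h-\zeta,$$

where the maximum is taken state by state. It is a monotone $\gamma_k$-contraction, so its fixed point $h_\zeta$ depends continuously on $\zeta$. It sends $0$ to $b-\zeta$, whence $h_{b_-}\ge0\ge h_{b_+}$. We may therefore choose $\zeta\in[b_-,b_+]$ with $h_\zeta(s)=0$. Write $h=h_\zeta$.

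Let $j(x)$ attain the maximum at state $x$, and define

$$Q^+[x]=\frac{\gamma_{j(x)}}\gamma\,P_{j(x)}[x]+\Big(1-\frac{\gamma_{j(x)}}\gamma\Big)E_s[x].$$

Because $h(s)=0$, we have $\mathscr M_{\gamma,Q^+}h=h+\zeta$. Lemma 3 then gives $u(Q^+)(s)=\zeta$. By the triangle inequality and Lemma 1(i),

$$\|Q^+-P_k\|\le O_{m,k}+\nu\|E_s-P_k\|\le O_{m,k}+2\nu D_g .$$

*Comparison with the iterates.* Let $z_j=\max(\bar v^j-h-\zeta N_j)$. For $m<j\le k$,

$$\bar v^j\le\mathscr M_{\gamma_j,P_j}h+\gamma_j(\zeta N_{j-1}+z_{j-1})\le h+\zeta N_j+\gamma_jz_{j-1}.$$

Hence $\bar v^k(s)-\zeta N_k\le z_k\le qz_m$.

By induction, $b_-N_j\le\bar v^j\le b_+N_j$ for all $j$. Using the index $m+1$ in the fixed-point equation gives $\min h\ge(b_--\zeta)/(1-\gamma_{m+1})$. Since $N_m\le1/(1-\gamma_{m+1})$, we obtain

$$z_m\le(b_+-\zeta)N_m+\frac{\zeta-b_-}{1-\gamma_{m+1}}\le\frac\sigma{1-\gamma_{m+1}}.$$

On the other hand, by telescoping,

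$$(1-\gamma_{m+1})N_k\ge\sum_{j=m+1}^k(1-\gamma_j)w_j=1-q.$$

Thus $\bar v^k(s)/N_k-\zeta\le\sigma q/(1-q)$. The left side is also at most $\sigma$, and $\min\{1,q/(1-q)\}\le2q$. This proves the upper bound.

*The lower bound.* Replace the maximum over $j$ by a minimum, and construct $\zeta$, $h$ and $Q^-$ in the same way. Now $\mathscr M_{\gamma_j,P_j}h\ge h+\zeta$ for $m<j\le k$, and $\max h\le(b_+-\zeta)/(1-\gamma_{m+1})$. The quantities $z_j=\min(\bar v^j-h-\zeta N_j)$ therefore satisfy $z_k\ge qz_m\ge-q\sigma/(1-\gamma_{m+1})$. The conclusion follows as before. ∎

These lemmas combine into the main result.

**Proposition 1 (Instance-wise error of misspecified value iteration)** Consider either of the following cases:

(a) the capped rule, any $\gamma\in(0,1]$ and any $k\ge1$, with $H_k\triangleq k^{2/3}$;

(b) the plain rule, $\gamma<1$ and $k\ge8H_k\lambda_k$, with $H_k\triangleq1/(1-\gamma)$.

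Let $\delta_k=\lambda_k^2\sqrt{H_k/k}$, and let $\rho'_k$ be as in (5). Then there is a random variable $\rho_k\ge0$ such that, on every sample path,

$$\|u^k-u^*\|_\infty\le\Big(1+\frac1k\Big)\,\omega(\rho_k)+L_C\,\rho_k',\tag{6}$$

and

$$\|\rho_k\|_{L^2}\le(K_g+c\delta_k)\frac{D_g}{\sqrt k},\qquad\|\rho'_k\|_{L^2}\le(K_R+c\delta_k)\frac{D_R}{\sqrt k}.\tag{7}$$

In case (a), $\delta_k=k^{-1/6}\ln^2(3k)$ is bounded, tends to zero, and does not depend on the MDP.

*Proof.* We always have $\delta_k\ge k^{-1/2}$. Hence, when $k$ is below a constant, the trivial bounds of Lemma 1(i) are absorbed by the terms $c\delta_k$ in (7). In particular, we may ignore the restriction on $k$ in Lemma 1(ii).

Suppose first that $k<8H_k\lambda_k$. Then we are in case (a), and $k$ is below an absolute constant. Since $\gamma_1=0$, Lemma 5 applies with $m=0$ and $q=0$. Together with (5) and Lemma 1(i), it gives (6) with $\rho_k=D_g$, and (7) follows.

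Now suppose that $k\ge8H_k\lambda_k$. Put $\ell=\lceil2H_k\lambda_k\rceil+1$ and $m=k-\ell$, so that $\ell\le4H_k\lambda_k\le k/2$. For $j\le k$ we have $\gamma_j\le\min\{\gamma,1-1/H_k\}$. Consequently,

$$q\le\gamma(1-1/H_k)^{\ell-1}\le\frac\gamma{9k^2}.$$

Lemma 4 with $\varepsilon=1/k$ gives $\gamma\sigma\le4k\,\omega(D_g/k)$, and so $2q\sigma\le\omega(D_g/k)/k$. By Lemma 5 and (5), inequality (6) holds with

$$\rho_k=\|P_k-P^*\|+O_{m,k}+2\nu D_g+D_g/k .$$

Lemma 2 gives $\|O_{m,k}\|_{L^2}\le c\delta_kD_g/\sqrt k$. In case (b), $\nu=0$. In case (a), $\nu\le(m+1)^{-2/3}\le2\sqrt{H_k}/k$. With Lemma 1(ii), this proves the first bound in (7).

For the second bound, the indices $j\le m$ carry total weight at most $mq\le1/k$ in (5). They contribute at most $D_R/k$. For $j>m$, the root mean square of $\|\psi_j-\psi^*\|$ is at most

$$\frac{K_RD_R}{\sqrt m}\le\Big(1+\frac\ell k\Big)\frac{K_RD_R}{\sqrt k}.$$

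Since $\ell/k\le\sqrt{\ell/k}\le2\delta_k$, the proof is complete. ∎

Solving the estimated MDP exactly at every step would guarantee an error of $\omega(\|P_k-P^*\|)+L_C\|\psi_k-\psi^*\|$. Proposition 1 shows that a single capped Bellman update gives the same guarantee, with the same leading-order bounds on the radii, however long the horizon.

## 3 EXPLICIT RATES

We next give bounds that do not involve $\omega$ and hold for both rules. Let $\varepsilon_k=\min\{1,D_g\sqrt{n/k}\}$.

Call $h$ a *relative value function* if $\mathscr M_{\gamma,P^*}h-h$ is constant. For $\gamma<1$, $v^*$ is one. For $\gamma=1$, the limit $h=\lim_{\beta\uparrow1}\big(v_\beta(P^*)-u^*/(1-\beta)\big)$ exists (Blackwell 1962). If $u^*$ is constant, passing to the limit in the Bellman equation shows that this $h$ is one.

**Proposition 2 (Convergence uniformly in the discount factor)** Under either rule, the following hold for all $\gamma\in(0,1]$ and $k\ge1$.

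(i) $\big(\mathbb E\|u^k-u^*\|_\infty^2\big)^{1/2}\le c\,\big(\Lambda(\varepsilon_k)+L_CD_R/\sqrt k\big)$.

(ii) If $h$ is a relative value function, then $u^k\to u^*$ a.s., and (i) also holds with $\gamma\varepsilon_k\operatorname{sp}(h)$ in place of $\Lambda(\varepsilon_k)$.

*Proof.* Take any $h\in\mathbb R^n$ and any state $s$. Shift $h$ so that $h(s)=0$, and let $r=\mathscr M_{\gamma,P^*}h-h$. The shift does not change $\operatorname{sp}(r)$, and it ensures $\|h\|_\infty\le\operatorname{sp}(h)$.

Since $0\le1-\gamma_j/\gamma\le j^{-1/2}$, inequality (3) shows that $z_j=\max(\bar v^j-h)$ satisfies

$$z_j\le\gamma_jz_{j-1}+\max r+\gamma\big(d(P_j)+j^{-1/2}\big)\operatorname{sp}(h),\qquad z_0\le\operatorname{sp}(h).$$

A symmetric recursion holds for $\min(\bar v^j-h)$. Lemma 3 gives $\min r\le u^*(s)\le\max r$, and monotonicity of the weights gives $w_0/N_k\le\gamma/k$. Unrolling both recursions and using (5), we obtain

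$$\|u^k-u^*\|_\infty\le\operatorname{sp}(r)+\gamma\operatorname{sp}(h)\Big[\frac1k+\sum_{j=1}^k\frac{w_j}{N_k}\big(d(P_j)+j^{-1/2}\big)\Big]+L_C\rho_k'.\tag{8}$$

As the weights are nondecreasing,

$$\sum_{j=1}^k\frac{w_j}{N_k}\,j^{-1/2}\le\frac1k\sum_{j=1}^kj^{-1/2}\le\frac2{\sqrt k}.$$

By Lemma 1, (3) and $k^{-1/2}\le\varepsilon_k$, the bracket in (8) has $L^2$ norm at most $c\varepsilon_k$. Likewise, $\|\rho_k'\|_{L^2}\le cD_R/\sqrt k$.

For (i), take $h=v_{\gamma(1-\varepsilon_k)}(P^*)$ and use (4). For (ii), we have $\operatorname{sp}(r)=0$. The first $i$ indices carry total weight at most $i/k$, so the weighted averages in (8) tend to zero whenever $P_j\to P^*$ and $\psi_j\to\psi^*$. This happens a.s. by Lemma 1(iii). ∎

For the plain rule with $\gamma<1$, we have $v^k-v^*=N_k(u^k-u^*)-\gamma^kv^*$. Therefore $v^k\to v^*$ a.s., and

$$\big(\mathbb E\|v^k-v^*\|_\infty^2\big)^{1/2}\le\gamma^k\|v^*\|_\infty+c\,\frac{\gamma\sqrt n\,D_g\operatorname{sp}(v^*)+L_CD_R}{(1-\gamma)\sqrt k}.$$

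The convergence and the rate obtained by Jiang and Shanbhag (2015) follow as a special case.

## 4 LOWER BOUNDS

Fix $\mathscr S$, $\mathscr A$, $\Psi$, $\gamma$ and the constants of Assumption 1. A *problem* consists of two loss functions, a cost map and a law for $(\eta,\xi)$ that satisfy the assumption with these constants. An *estimator* is any function of the losses, the cost map and the first $k$ observations. Its computation is unrestricted.

Throughout this section we assume

$$D_g\ge\sqrt2\operatorname{diam}\mathscr P,\qquad D_R\ge\sqrt2\operatorname{diam}\Psi.\tag{9}$$

By Lemma 1(i), this can always be arranged by enlarging $M_g$ and $M_R$ by a factor of at most $2\sqrt2$.

**Proposition 3 (Optimality at every MDP)** Let $P^*$, $\psi^*$, $C^*$ and $k\ge1$ be arbitrary, and define

$$\mathscr B_k\triangleq\omega\big(D_g/\sqrt k\big)+L_C\min\big\{d^*,D_R/\sqrt k\big\}.$$

(i) On every problem with true data $(P^*,\psi^*,C^*)$, the capped scheme has error at most $2\mathscr B_k$ with probability at least $0.9$, at each iteration $k'\ge ck$.

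(ii) There are two problems with the following property. The first has true data $(P^*,\psi^*,C^*)$, and the true parameters of the second lie within $D_g/\sqrt k$ of $P^*$ and $D_R/\sqrt k$ of $\psi^*$. On one of them, any given estimator using $k$ observations has error at least $\mathscr B_k/3$ with probability greater than $0.15$.

*Proof.* **(i)** By (7) and Chebyshev's inequality, each of the events $\{\rho_{k'}>D_g/\sqrt k\}$ and $\{\rho'_{k'}>D_R/\sqrt k\}$ has probability at most $0.05$ when $k'\ge ck$. Now apply (6) and $\rho'_{k'}\le d^*$.

**(ii)** Set $P^0=P^*$ and $\psi^0=\psi^*$. Choose $P^1\in\mathscr P$ within $D_g/\sqrt k$ of $P^0$, a state $s$ and a sign $\varsigma$ such that

$$\varsigma\,\big(u(P^1)(s)-u^*(s)\big)\ge\tfrac23\,\omega(D_g/\sqrt k).$$

Choose $\psi^1\in\Psi$ at distance $\min\{d^*,D_R/\sqrt k\}$ from $\psi^0$. Let $e$ and $e'$ be unit vectors along $P^1-P^0$ and $\psi^1-\psi^0$, chosen arbitrarily if the difference vanishes. Both problems use

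$$g(P;\eta)=\tfrac{\mu_g}2\|P-\eta\|^2,\qquad R(\psi;\xi)=\tfrac{\mu_R}2\|\psi-\xi\|^2,\qquad C(\cdot,\cdot;\psi)=C^*+\varsigma L_C\langle e',\psi-\psi^0\rangle .$$

In problem $i\in\{0,1\}$, let

$$\eta=P^i+\frac{D_g}{\sqrt2}\,Ze,\qquad\xi=\psi^i+\frac{D_R}{\sqrt2}\,Z'e',$$

where $Z$ and $Z'$ are independent standard normal variables. The true parameters are $(P^i,\psi^i)$. By (9),

$$\mathbb E\|\nabla g(P;\eta)\|^2=\mu_g^2\big(\|P-P^i\|^2+D_g^2/2\big)\le M_g^2,$$

and similarly for $R$. Thus Assumption 1 holds.

Adding a constant to all costs adds the same constant to the normalized value. The two true values therefore differ at $s$ by at least $2\mathscr B_k/3$, and an estimate with error below $\mathscr B_k/3$ identifies the problem.

The two laws of the sample are Gaussian, with a common covariance and Mahalanobis distance at most $2$. By the Neyman–Pearson lemma, every test errs under one of them with probability at least $\Pr(Z\ge1)>0.15$. ∎

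This also explains the hypothesis of Proposition 2(ii). If $\gamma=1$ and $u^*$ is not constant, then $\Lambda(\varepsilon)\to\operatorname{sp}(u^*)>0$ as $\varepsilon\downarrow0$. Lemma 4 gives $\mathscr B_k\ge\operatorname{sp}(u^*)/2$ for every $k$, so no estimator is uniformly consistent near such an MDP.

The same construction shows that the factors in Proposition 2(ii) are necessary.

**Corollary 1 (Worst-case rate)** Let $n\ge3$, $\gamma\in[\frac12,1]$ and $L_C=0$. Let $B\ge1$ satisfy $(1-\gamma)B\le1$. Consider the problems that have $\sigma\le1$ and a relative value function of span at most $B$. Their minimax root mean-squared error is, up to absolute constants,

$$\min\{1,\ BD_g\sqrt{n/k}\}.$$

Algorithm I attains this rate, up to a factor $c$, under either rule.

*Proof.* The upper bound follows from Proposition 2(ii) and the fact that $u^k$ and $u^*$ have entries in $[b_-,b_+]$.

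For the lower bound, put $p=1/B$ and $n'=\lfloor(n-1)/2\rfloor$. Take a hub with cost $0$, $n'$ states with cost $+\frac12$, and $n'$ states with cost $-\frac12$. A leftover state has cost $+\frac12$ and is never entered from the hub. Every state other than the hub moves to the hub with probability $p$ and otherwise stays where it is.

Let $t\in[0,1]$. Under the first action, the hub moves to each of the $n'$ states of cost $\pm\frac12$ with probability $p(1\pm t)/(2n')$, and otherwise stays. The other actions use $t=0$. Call this matrix $P^t$, so that $\|P^t-P^0\|=pt/\sqrt{2n'}$. Define

$$z=\frac{\gamma p}{1-\gamma+\gamma p}\in[\tfrac13,1],\qquad\zeta=\frac{tz}{2(1+z)},\qquad h(\text{hub})=0,\qquad h(\pm)=\frac{\pm\frac12-\zeta}{1-\gamma+\gamma p}.$$

Substitution shows that $\mathscr M_{\gamma,P^t}h=h+\zeta$ and $\operatorname{sp}(h)\le B$. By Lemma 3, the value at the hub is $\zeta$. It is at least $t/8$, and it vanishes when $t=0$.

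Apply the testing argument of Proposition 3 to $P^0$ and $P^t$, with $t=\min\{1,BD_g\sqrt{2n'/k}\}$. Since $2n'\ge n/2$, the claim follows. ∎

Finally, we identify the best constant for fixed $\gamma<1$. Let $\Pi^*$ be the set of optimal deterministic policies of $(P^*,C^*)$; ties are allowed. Let $\phi^\pi_s$ be row $s$ of $(1-\gamma)(I-\gamma P^*_\pi)^{-1}$, where $P^*_\pi$ is the transition matrix under $\pi$. Define

$$\kappa\triangleq\gamma\,\Big\|v^*-\frac1n\sum_xv^*(x)\Big\|\ \max_{\pi\in\Pi^*,\,s\in\mathscr S}\|\phi^\pi_s\| .$$

Let $\mathscr C_r$ be the set of problems whose true matrix and true cost table lie within Euclidean distance $r$ of $P^*$ and $C^*$. For an estimator $\hat u^k$ and a truncation level $T$, put

$$\mathscr R_k(r,T)=\sup_{\mathscr C_r}\ \mathbb E\min\{T,\ k\|\hat u^k-u^{\rm true}\|_\infty^2\},$$

where $u^{\rm true}$ is the normalized value of the problem at hand.

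**Proposition 4 (Exact asymptotic constant)** Suppose $\gamma<1$ and $\Psi$ is not a single point. Every sequence of estimators satisfies

$$\lim_{T\to\infty}\ \lim_{r\downarrow0}\ \liminf_{k\to\infty}\ \mathscr R_k(r,T)\ \ge\ (\kappa D_g+L_CD_R)^2 .$$

With $\theta_1=1/\mu_g$ and $\theta_2=1/\mu_R$, Algorithm I attains equality under either rule, even with $\limsup$ in place of $\liminf$.

*Proof.* The normalized value of a policy, $u^\pi(P,C)=(1-\gamma)(I-\gamma P_\pi)^{-1}C_\pi$, is smooth in $(P,C)$. Let $\pi\in\Pi^*$, and let $\Delta$ be a matrix with zero row sums. The derivative of $u^\pi(s)$ at $(P^*,C^*)$ along $\Delta$ is

$$\gamma\sum_x\phi^\pi_s(x)\,\big\langle\Delta(\cdot|x,\pi(x)),v^*\big\rangle .$$

Hence $\kappa$ is the largest norm of these gradients on the space of such $\Delta$.

*Upper bound.* A policy outside $\Pi^*$ remains suboptimal near $(P^*,C^*)$. In a neighborhood of that point, the optimal value is therefore $\max_{\pi\in\Pi^*}u^\pi$. It follows that every problem in $\mathscr C_r$ has modulus at most $\kappa_rt$ for $t\le r$, where $\kappa_r\to\kappa$ as $r\downarrow0$.

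Under either rule, Proposition 1 applies for large $k$, and $\delta_k\to0$. By (7), $\Pr(\rho_k>r)\to0$ uniformly over $\mathscr C_r$. On the complementary event, we use (6), (7) and Minkowski's inequality. This gives $\limsup_k\mathscr R_k(r,T)\le(\kappa_rD_g+L_CD_R)^2$.

*Lower bound.* Fix $r>0$ and a small $\epsilon>0$, and let $(\pi,s)$ attain the maximum in $\kappa$. Slightly lower the costs of the actions not used by $\pi$. Then move $P^*$ slightly into the relative interior of $\mathscr P$. This yields $(P^0,C^0)$ within $r/2$ of $(P^*,C^*)$, at which $\pi$ is the only optimal policy. Moreover, $u^\pi(s)$ has derivative at least $\kappa-\epsilon$ there, along some unit matrix $e$ with zero row sums.

Let $\varrho>0$. Choose a smooth $\chi$ on $[0,\infty)$ with $|\chi'|\le1$, $\chi(y)=y$ near zero, and $\chi(y)=0$ for $y\ge\varrho$. Put

$$\varphi(X)=\langle e,X\rangle\,\chi(\|X\|)/\|X\|.$$

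The map $X\mapsto X\chi(\|X\|)/\|X\|$ has a symmetric Jacobian with eigenvalues $\chi'(\|X\|)$ and $\chi(\|X\|)/\|X\|$. Hence $\|\nabla\varphi\|\le1$.

With $\mu'=(1+\epsilon)\mu_g$ and $M'=(1-\epsilon)M_g$, define

$$g(P;Z)=\tfrac{\mu'}2\|P-P^0\|^2-M'Z\,\varphi(P-P^0),\qquad Z\sim\mathcal N(t,1).$$

Since $\varphi$ has a bounded Hessian, the mean loss is $\mu_g$-strongly convex for small $|t|$. Its minimizer is then $P^0+t(M'/\mu')e\in\mathscr P$.

The second moment of the gradient is at most $(\mu'\varrho+M'|t|)^2+M'^2$ when $\|P-P^0\|\le\varrho$. Elsewhere it is at most $(\mu'\operatorname{diam}\mathscr P)^2$. By (9), both are at most $M_g^2$ once $\epsilon$, and then $\varrho$ and $|t|$, are small.

Construct $R(\psi;Z)$ in the same way and with the same $Z$, around the midpoint $\psi^0$ of a segment in $\Psi$ with unit direction $e'$. Use the cost map $C^0+L_C\langle e',\psi-\psi^0\rangle$. For small $|t|$, these problems lie in $\mathscr C_r$ and differ only in the law of $Z$. Their true value $U(t)$ at $s$ is differentiable at zero, with

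$$U'(0)\ge\frac{1-\epsilon}{1+\epsilon}\big((\kappa-\epsilon)D_g+L_CD_R\big).$$

We now invoke the Hájek–Le Cam local asymptotic minimax theorem (van der Vaart 1998, Theorem 8.11). For any estimators $\hat U_k$ based on $k$ i.i.d. $\mathcal N(t,1)$ observations, and any $t_0>0$, it gives

$$\liminf_{k\to\infty}\ \sup_{|t|\le t_0}\mathbb E_t\min\{T,k(\hat U_k-U(t))^2\}\ \ge\ \mathbb E\min\{T,U'(0)^2Z_0^2\},\qquad Z_0\sim\mathcal N(0,1).$$

Letting $\epsilon\downarrow0$, then $r\downarrow0$, and then $T\to\infty$ completes the proof. ∎

Under the plain rule, $(1-\gamma)v^k=(1-\gamma^k)u^k$, and $u^k$ is uniformly bounded over $\mathscr C_r$. The unmodified iterate of Jiang and Shanbhag therefore attains the corresponding constant for estimating $v^*$.

## 5 FINAL COMMENTS AND CONCLUDING REMARKS

We have shown that one Bellman update per observation suffices for locally optimal estimation of the value of a misspecified MDP. With a capped discount factor and a rescaled iterate, this holds at every MDP, sample size and discount factor, including the average-cost case. No mixing, communication or action-gap condition is required.

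Three comments delimit these results. First, optimality is instance-wise in the MDP but worst-case over the learning problems and cost maps allowed by Assumption 1. Particular learning problems, such as direct sampling of transitions, admit sharper variance-dependent bounds, which we do not claim to improve. Second, we have not optimized $c$, and $\delta_k$ decays slowly under the capped rule, so the leading constants in (7) dominate only for large $k$. Third, like the result they strengthen, our statements concern values. We have not proved a corresponding guarantee for the greedy policy that is uniform in $\gamma$.
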